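\documentclass{article}
\usepackage{amssymb,latexsym,amsthm,amsmath}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathbb F}_2}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\T}{{\mathtt T}}
\newcommand{\EM}{{\mathsf H}}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\Sq}{Sq}

\title{Yuan's Lemma for matrix sets of arbitrary rank and second-order optimality conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Yuan's Lemma to matrix sets of any rank $r\geq2$. If the maximum of the quadratic forms is non-negative, then some convex combination of the matrices has at most $r-3$ negative eigenvalues, except when $r\in\{2,3,4,6,10\}$, where the best bound is $r-2$. The exceptions come from the normed division algebras, and we use Adams' theorem on the Hopf invariant to show that there are no others. Under the Mangasarian-Fromovitz constraint qualification, this gives a second-order necessary optimality condition with a single Lagrange multiplier. The case $r=2$ is the main result of {\it [G. Haeser. An extension of Yuan's Lemma and its applications in optimization. J. Optim. Theory Appl., 174(3):641--649, 2017]}, and for $r=3$ we weaken a definiteness assumption of Song and Xia. Quadratically-constrained problems show that our bound is optimal for all $r\leq13$, and optimal up to an additive term smaller than $\sqrt{2r}$ for every $r$.

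{\bf Keywords: }Quadratic forms, second-order optimality conditions, Morse index, Hopf invariant.
\end{abstract}

\section{Introduction}

At a local minimizer of a nonlinear program satisfying the Mangasarian-Fromovitz constraint qualification, each critical direction has non-negative Lagrangian curvature for some Lagrange multiplier. The multiplier may change with the direction, whereas a primal-dual algorithm works with one multiplier at a time. In this paper we ask how much curvature information a single multiplier must carry.

Using Yuan's Lemma \cite{yuan}, Baccari and Trad \cite{bt} found a multiplier whose Hessian is positive semidefinite on a given first-order cone of critical directions, provided that the multipliers form a bounded segment. Haeser \cite{haeser} showed that it is enough for the Hessians at the vertices of the multiplier set to form a matrix set of rank $r\leq2$. Song and Xia \cite{songxia} covered $r=3$ when the Hessians have a positive definite linear combination and the cone has dimension at least three, and they asked whether this assumption can be relaxed. A separate line of work restricts the rank of the Jacobian near the minimizer instead. There, the conjecture of \cite{ams} was proved in \cite{masc} and extended in \cite{ahrs}.

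Without additional assumptions, positive semidefiniteness fails for every $r\geq3$, so one must count negative eigenvalues. Optimality conditions of this kind are found in the work of Arutyunov \cite{aru}. For three quadratic forms with non-negative maximum, Chen and Yuan \cite{chenyuan} obtained a convex combination with at most one negative eigenvalue. For rank $r$, the bound $r-2$ can be read off from the spectral sequence of Agrachev \cite{agrachev} and Agrachev and Lerario \cite{al}, and we do not claim it as new. Our main point is that {\it this bound is attained for only five values of $r$}, namely $2,3,4,6$ and $10$.

In Section 2 we prove the bound $r-3$ for all other ranks. We also prove it for $r\in\{3,4,6,10\}$ when some positive semidefinite linear combination has rank larger than $2r-4$. In Section 3 we derive the optimality condition, which contains those of \cite{bt,haeser,songxia}. In Section 4 we build quadratically-constrained problems showing that the bound is exact for $r\leq13$, $r=15$ and $r=19$, and that no bound below $r-1-\sqrt{2r-2}$ is ever valid. We do not determine the exact bound for the remaining ranks. Section 5 contains final remarks.

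{\bf Notation:} All matrices defining quadratic forms are real and symmetric. The index $\ind(A)$ is the number of negative eigenvalues of $A$, counted with multiplicity. The rank of a set of matrices is the dimension of its linear span, and $\Lambda_m=\{t\in\R^m_+\mid\sum_it_i=1\}$. As in \cite{jll}, a cone $K\subseteq\R^n$ is regular if $K\cup(-K)$ is a subspace, whose dimension we denote by $\dim K$. Every first-order cone, that is, every sum of a subspace and a ray, is regular. We write $A|_K$ for the matrix, in a fixed basis, of the restriction of $x^\T Ax$ to $K\cup(-K)$, and we set $\ind_K(A)=\ind(A|_K)$. Thus $\ind_K(A)\leq j$ means that $x^\T Ax\geq0$ on the intersection of $K$ with a subspace of codimension at most $j$. For $j=0$, it means that $A$ is positive semidefinite on $K$.

\section{Extension of Yuan's Lemma to Arbitrary Rank}

Our starting point is the following result, due to Yuan for $m=2$ and $K=\R^n$.

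\begin{lemma}[\cite{yuan,bt,haeser}]
\label{known}
Let $K$ be a first-order cone and let $\{A_1,\dots,A_m\}$ have rank at most $2$. If $\max_i x^\T A_ix\geq0$ for all $x\in K$, then $\ind_K(\sum_it_iA_i)=0$ for some $t\in\Lambda_m$.
\end{lemma}

To remove the restriction on the rank, define for integers $r\geq2$
\begin{equation}
\label{beta}
\beta(r)=\begin{cases}r-2,&\mbox{if }r\in\{2,3,4,6,10\},\\ r-3,&\mbox{otherwise.}\end{cases}
\end{equation}

\begin{theorem}
\label{ext}
Let $K\subseteq\R^n$ be a regular cone and let $A_1,\dots,A_m\in\R^{n\times n}$ be such that $\{A_1|_K,\dots,A_m|_K\}$ has rank at most $r$, where $r\geq2$. If
$$\max_{i=1,\dots,m}x^\T A_ix\geq0,\quad\forall x\in K,$$
then there is $t\in\Lambda_m$ with $\ind_K(\sum_{i=1}^mt_iA_i)\leq\beta(r)$.

For $r\geq3$, the bound $\beta(r)$ can be replaced by $r-3$ in each of the following cases:
\begin{itemize}
\item[(a)] $\dim K<2r-4$;
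\item[(b)] some linear combination of $A_1|_K,\dots,A_m|_K$ is a positive semidefinite matrix of rank larger than $2r-4$.
\end{itemize}
\end{theorem}

The idea of the proof is as follows. Suppose that the least index is $p=r-2$, and normalize the combinations so that they form a polytope whose boundary is a sphere $S^p$. If the index were equal to $p$ on the whole boundary, the non-negative eigenspaces would form a vector bundle over $S^p$ with Stiefel-Whitney class $w_p\neq0$. By a theorem of Milnor \cite{milnor}, this forces $p\in\{1,2,4,8\}$. In general the index jumps, and there is no such bundle. We show in Lemma \ref{free} that all regions of larger index but one are invisible in cohomology, and in Lemma \ref{sphere} that this cohomological information is enough.

Cohomology is taken with coefficients in $\F$. We use standard facts on sheaf cohomology \cite{bredon} and characteristic classes \cite{ms}. The compact sets below are semialgebraic, so they can be triangulated compatibly with finitely many closed semialgebraic subsets. Hence singular and sheaf cohomology agree, and Mayer-Vietoris sequences are available for closed semialgebraic covers. By Alexander duality, such a set $T\subseteq\R^k$, $k\geq1$, has $H^i(T)=0$ for $i\geq k$. If $k\geq2$, then $\dim H^{k-1}(T)$ is the number of bounded components of $\R^k\setminus T$.

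In Lemmas \ref{leray}, \ref{free} and \ref{extremal}, $\Omega$ is a $k$-dimensional polytope of symmetric $n\times n$ matrices, whose affine hull is identified with $\R^k$. We assume that
\begin{equation}
\label{cover}
\max_{A\in\Omega}x^\T Ax\geq0,\quad\forall x\in\R^n,
\end{equation}
and that $p:=\min_{A\in\Omega}\ind(A)\geq1$. These conditions imply $k\geq1$ and $N:=n-p\geq1$. The sets $Z_i=\{A\in\Omega\mid\ind(A)\leq i\}$ are compact, and we put $Z=Z_p$. For a closed semialgebraic set $T\subseteq\Omega$, let
$$B_T=\{(A,[x])\in T\times\PP^{n-1}\mid x^\T Ax\geq0\},$$
where $\PP^{n-1}$ is the real projective space. Let $\pi:B_T\to T$ be the projection. We denote by $\xi$ both the generator of $H^1(\PP^{n-1})$ and its pull-back to $B_T$.

Let $F_A$ be the sum of the eigenspaces of $A$ with non-negative eigenvalues. Shrinking the component of $x$ orthogonal to $F_A$ deformation retracts $\pi^{-1}(A)$ onto the projective space of $F_A$. On $Z$, the $p$-th and $(p+1)$-th smallest eigenvalues never coincide. So the spaces $F_A$ form a vector bundle $F$ of rank $N$ over $Z$, and $B_Z$ deformation retracts fiberwise onto the projective bundle of $F$. By the projective bundle theorem,
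\begin{equation}
\label{pb}
H^*(B_Z)\mbox{ is a free }H^*(Z)\mbox{-module with basis }1,\xi,\dots,\xi^{N-1},
\end{equation}
and $\sum_{i=0}^Nw_i(F)\xi^{N-i}=0$. This relation shows that the coefficient of $\xi^{N-1}$ in the expansion of $\xi^{N-1+i}$ is $\bar w_i(F)$, the degree $i$ part of $(1+w_1(F)+w_2(F)+\cdots)^{-1}$.

The space $B_\Omega$ and the spectral sequence in the next lemma are those of \cite{agrachev,al}, with non-strict inequalities.

\begin{lemma}
\label{leray}
We have $H^*(B_\Omega)=\F[\xi]/(\xi^n)$ and $p\leq k-1$. If $p=k-1$, then $\bar w_p(F)\neq0$ in $H^p(Z)$.
\end{lemma}

\begin{proof}
The fibers of $B_\Omega\to\PP^{n-1}$ are compact and convex, and they are non-empty by \eqref{cover}. The first assertion thus follows from the Vietoris-Begle theorem.

Since $\pi$ is proper, the stalk of $R^j\pi_*\F$ at $A$ is $H^j(\pi^{-1}(A))$. It is generated by the global class $\xi^j$, and it is non-zero exactly when $A\in Z_{n-1-j}$. Hence $R^j\pi_*\F$ is the constant sheaf of this closed set, and the Leray spectral sequence reads
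$$E_2^{i,j}=H^i(Z_{n-1-j})\ \Longrightarrow\ H^{i+j}(B_\Omega).$$
The terms of total degree $n-1$ are the groups $H^i(Z_i)$. They vanish for $i<p$, where $Z_i$ is empty, and for $i\geq k$. As $\xi^{n-1}\neq0$, we get $p\leq k-1$.

Let $p=k-1$. The rows $j\geq N$ vanish, so there is an edge homomorphism $H^{n-1}(B_\Omega)\to E_2^{p,N-1}=H^p(Z)$. It is injective, because all other terms of total degree $n-1$ are zero. By naturality, it is the restriction to $H^{n-1}(B_Z)$ followed by the edge homomorphism of $B_Z\to Z$. Therefore $\xi^{n-1}\neq0$ in $H^{n-1}(B_Z)$.

Expand this class in the basis \eqref{pb}. For $j\leq N-2$, the coefficient of $\xi^j$ lies in $H^{n-1-j}(Z)$, which is zero since $n-1-j\geq k$. The remaining coefficient is $\bar w_p(F)$, so it is non-zero.
\end{proof}

The next lemma is the key step. It extends \eqref{pb} to a set over which $\pi$ need not be a fibration.

\begin{lemma}
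\label{free}
There is a connected component $W$ of $\Omega\setminus Z$ such that, for $Y=\Omega\setminus W$, the $H^*(Y)$-module $H^*(B_Y)$ is free with basis $1,\xi,\dots,\xi^{N-1}$.
\end{lemma}

\begin{proof}
Fix a singular cocycle $c$ on $B_\Omega$ representing $\xi$. For a closed semialgebraic set $T\subseteq\Omega$, consider the map of singular cochain complexes
$$\bigoplus_{j=0}^{N-1}C^{*-j}(T)\to C^*(B_T),\qquad(a_0,\dots,a_{N-1})\mapsto\sum_{j=0}^{N-1}\pi^*a_j\smile c^j.$$
It commutes with restrictions. Let $\theta_T$ be the induced map in cohomology, and let $G^*(T)$ be the cohomology of the mapping cone. We have a natural exact sequence
$$\cdots\to\bigoplus_{j=0}^{N-1}H^{i-j}(T)\stackrel{\theta_T}{\longrightarrow}H^i(B_T)\to G^i(T)\to\bigoplus_{j=0}^{N-1}H^{i+1-j}(T)\to\cdots,$$
and we must find $W$ with $G^*(Y)=0$. We use three facts.
\begin{itemize}
\item[(i)] $G^*(Z)=0$, by \eqref{pb}.
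\item[(ii)] The images of $\xi^N,\dots,\xi^{n-1}$ form a basis of $G^*(\Omega)$. Indeed, $\Omega$ is contractible, so by Lemma \ref{leray} the map $\theta_\Omega$ is injective, with image spanned by $1,\dots,\xi^{N-1}$.
\item[(iii)] $G^*$ has a Mayer-Vietoris sequence for any two closed semialgebraic sets $T_1,T_2\subseteq\Omega$. Indeed, consider the square of restrictions among $T_1\cup T_2$, $T_1$, $T_2$ and $T_1\cap T_2$. Its total complex is acyclic for both the source and the target of our cochain map, hence also for the cone.
\end{itemize}

The set $\Omega\setminus Z$ has finitely many components $W_1,\dots,W_l$, each semialgebraic and open in $\Omega$. By (i), (iii) and induction, restriction gives an isomorphism
\begin{equation}
\label{split}
G^*\Big(Z\cup\bigcup_{i\in J}W_i\Big)\cong\bigoplus_{i\in J}G^*(Z\cup W_i)
\end{equation}
for every $J\subseteq\{1,\dots,l\}$. By (ii) and $p\geq1$, the space $G^N(\Omega)$ has dimension one. So exactly one component $W$ satisfies $G^N(Z\cup W)\neq0$. For $Y=\Omega\setminus W$, \eqref{split} shows that $G^N(Y)=0$ and that $G^*(\Omega)\to G^*(Y)$ is onto.

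Since $G^N(Y)=0$, the class $\xi^N\in H^N(B_Y)$ is a combination of $1,\dots,\xi^{N-1}$ with coefficients in $H^*(Y)$. The image of $\theta_Y$ is then stable under multiplication by $\xi$, so it contains every power of $\xi$. By (ii), the map $G^*(\Omega)\to G^*(Y)$ is zero. As it is also onto, $G^*(Y)=0$.
\end{proof}

We need Adams' theorem on the Steenrod squares in the following form.

\begin{theorem}[Adams \cite{adams}]
\label{adams}
Let $M$ be a spectrum, $p\geq1$ and $v\in H^a(M)$. If $H^i(M)=0$ for $a<i<a+p$ and $\Sq^pv\neq0$, then $p\in\{1,2,4,8\}$.
\end{theorem}

Let us recall why no finiteness or connectivity assumption on $M$ is needed. If $p$ is not a power of two, $\Sq^p$ is decomposable by the Adem relations. Let $p=2^j\geq16$, let $\EM$ be the Eilenberg-Mac Lane spectrum of $\F$, and let $Q$ be the fiber of $(\Sq^{2^i})_{i<j}:\EM\to\bigvee_{i<j}\Sigma^{2^i}\EM$, with fundamental class $\iota$. Adams factors $\Sq^p$ through stable secondary operations. Applied to the spaces of $Q$ in the stable range, this gives $\Sq^p\iota=\sum_\nu a_\nu\phi_\nu$, with Steenrod operations $a_\nu$ and classes $\phi_\nu\in H^*(Q)$ of degrees strictly between $0$ and $p$. The class $v$ lifts to a map $M\to\Sigma^aQ$, under which every $\phi_\nu$ pulls back to zero. Hence $\Sq^pv=0$.

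For a map $\varphi:X\to Y$, let $H^*(\varphi)$ be the cohomology of the mapping cylinder relative to $X$. It is a module over $H^*(Y)$. The following version of Milnor's theorem assumes only a Thom isomorphism.

\begin{lemma}
\label{sphere}
Let $\varphi:X\to Y$ be a map of compact polyhedra such that $H^*(\varphi)$ is a free $H^*(Y)$-module on one generator $U$ of degree $N$. Let $p\geq1$ and write $\Sq^pU=w_pU$ with $w_p\in H^p(Y)$. If $s^*w_p\neq0$ for some map $s:S^p\to Y$, then $p\in\{1,2,4,8\}$.
\end{lemma}

\begin{proof}
Pulling the space $X$ back to $S^p$ may destroy the Thom isomorphism. We change base in modules over commutative ring spectra \cite{ekmm} instead.

For a compact polyhedron $T$, let $D(T)$ be the spectrum of maps from $T_+$ to the sphere spectrum. It is a commutative ring spectrum, contravariant in $T$, and $\pi_{-i}(\EM\wedge D(T))=H^i(T)$ compatibly with products. Let $M$ be the fiber of $D(Y)\to D(X)$ in $D(Y)$-modules. It is the Spanier-Whitehead dual of the mapping cone of $\varphi$. So $\pi_{-*}(\EM\wedge M)=H^*(\varphi)$ as $H^*(Y)$-modules, and the map $\Sq^p\wedge1:\EM\wedge M\to\Sigma^p\EM\wedge M$ induces the usual $\Sq^p$ on $H^*(\varphi)$.

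By hypothesis, $U$ defines an equivalence $\Sigma^{-N}\EM\wedge D(Y)\to\EM\wedge M$ of $\EM\wedge D(Y)$-modules. Using $s$, form the derived smash product $M'=M\wedge_{D(Y)}D(S^p)$. Then
$$\EM\wedge M'\simeq(\EM\wedge M)\wedge_{\EM\wedge D(Y)}(\EM\wedge D(S^p))\simeq\Sigma^{-N}\EM\wedge D(S^p).$$
Thus the homology of $M'$ is a free $H^*(S^p)$-module on the image $U'$ of $U$. It equals $\F$ in degrees $-N$ and $-N-p$, and it is zero elsewhere. The natural map $M\to M'$ sends $aU$ to $(s^*a)U'$ for $a\in H^*(Y)$, and it commutes with $\Sq^p\wedge1$. Consequently,
$$(\Sq^p\wedge1)U'=(s^*w_p)U'\neq0.$$

Under the pairing of homology with cohomology, $\Sq^p\wedge1$ is the transpose of the conjugate Steenrod operation $\chi(\Sq^p)$. Hence $\chi(\Sq^p)v\neq0$ for the generator $v$ of $H^{-N-p}(M')$. The difference $\chi(\Sq^p)-\Sq^p$ is decomposable, so it vanishes on $v$, because $H^i(M')=0$ for $-N-p<i<-N$. Therefore $\Sq^pv\neq0$, and Theorem \ref{adams} applies.
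\end{proof}

We can now treat the case of equality in Lemma \ref{leray}.

\begin{lemma}
\label{extremal}
If $p=k-1$, then $p\in\{1,2,4,8\}$, $n\geq2p$, and the component $W$ of Lemma \ref{free} lies in the interior of $\Omega\subseteq\R^k$.
\end{lemma}

\begin{proof}
We first obtain a Thom isomorphism. Let $T$ be either $Y=\Omega\setminus W$ or $Z$, and regard $B_T$ as a subset of $T\times\PP^\infty$. By Lemma \ref{free} and \eqref{pb}, the restriction $H^*(T\times\PP^\infty)=H^*(T)[\xi]\to H^*(B_T)$ is onto. Its kernel contains a unique element of the form $u_T=\xi^N+\sum_{j<N}a_j\xi^j$ with $a_j\in H^{N-j}(T)$. Division by this monic polynomial shows that it generates the kernel. Therefore
$$H^*(T\times\PP^\infty,B_T)=u_T\,H^*(T)[\xi],$$
and $u_Y$ restricts to $u_Z$ by uniqueness.

Let $X_T=\{(A,x)\in T\times S^{n-1}\mid x^\T Ax\geq0\}$, with projection $\varphi_T:X_T\to T$. The pair $(T\times S^\infty,X_T)$ is the double cover of $(T\times\PP^\infty,B_T)$ with characteristic class $\xi$. Its cohomology is $H^*(\varphi_T)$, since $S^\infty$ is contractible. Multiplication by $\xi$ is injective on $u_TH^*(T)[\xi]$, so the Gysin sequence gives
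$$H^*(\varphi_T)\cong u_TH^*(T)[\xi]\big/\xi u_TH^*(T)[\xi].$$
This is a free $H^*(T)$-module on the image $U_T$ of $u_T$, and $U_Y$ restricts to $U_Z$. The space $X_Z$ deformation retracts fiberwise onto the sphere bundle of $F$. Hence $U_Z$ is the Thom class of $F$, which over $\F$ is the only generator of degree $N$.

Define $w_i\in H^i(Y)$ by $\Sq^iU_Y=w_iU_Y$, and let $\bar w_p$ be the degree $p$ part of $(1+w_1+w_2+\cdots)^{-1}$. By Thom's formula, $w_i$ restricts to $w_i(F)$ on $Z$. Thus $\bar w_p$ restricts to $\bar w_p(F)$, and Lemma \ref{leray} gives $\bar w_p\neq0$ in $H^{k-1}(Y)$.

Since $k=p+1\geq2$, the set $\R^k\setminus Y$ is the union of the two connected sets $W$ and $\R^k\setminus\Omega$. As $H^{k-1}(Y)\neq0$, this union is disconnected. It follows that $W\cap\partial\Omega=\emptyset$ and $\dim H^p(Y)=1$.

Let $s:S^p\cong\partial\Omega\to Y$ be the inclusion. Radial projection from a point of $W$ retracts $Y$ onto $\partial\Omega$. So $s^*:H^p(Y)\to H^p(S^p)$ is onto, hence bijective. Since $s^*w_i=0$ for $0<i<p$, we obtain $s^*w_p=s^*\bar w_p\neq0$, and Lemma \ref{sphere} gives $p\in\{1,2,4,8\}$. Finally, $\Sq^pU_Y\neq0$ requires $p\leq\deg U_Y=n-p$.
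\end{proof}

\begin{proof}[Proof of Theorem \ref{ext}]
Quadratic forms are even, so after restricting to $K\cup(-K)$ we may assume $K=\R^n$. Let $p$ be the least index of a convex combination of the $A_i$. There is nothing to prove if $p=0$, so let $p\geq1$.

Then $0$ is not a convex combination of the $A_i$. Hence some linear functional $\ell$ on their span $\mathcal V$ is positive at every $A_i$. Let $\Omega$ be the convex hull of the matrices $A_i/\ell(A_i)$. Its affine hull is $\{A\in\mathcal V\mid\ell(A)=1\}$, so its dimension is $k=\dim\mathcal V-1\leq r-1$. It satisfies \eqref{cover}, and its least index is $p$. Lemma \ref{leray} gives $p\leq k-1\leq r-2$.

If $p\leq r-3$, all assertions hold. Otherwise $p=k-1=r-2$, and Lemma \ref{extremal} gives $r\in\{3,4,6,10\}$ and $n\geq2r-4$. Thus $p=\beta(r)$ and (a) fails. It remains to show that (b) also fails.

Suppose that $P\in\mathcal V$ is positive semidefinite with rank larger than $2p$. Put
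$$\mathcal O=\{A\in\mathcal V\mid\ind(A)>p\},\qquad\widehat W=\{\tau A\mid\tau>0,\ A\in W\}\subseteq\mathcal O.$$
The set $\widehat W$ is open in $\mathcal V$, because $W$ is an open subset of the interior of $\Omega$. It is also closed in $\mathcal O$. Indeed, a limit point $A\in\mathcal O$ of $\widehat W$ is a non-zero element of the closed cone generated by $\Omega$. Then $A/\ell(A)$ lies in $\overline W\cap(\Omega\setminus Z)=W$.

Take $A\in W$. Subtracting a positive semidefinite matrix does not decrease the index, and $\ind(-P)>2p$. So the segment from $A$ to $-P$ lies in $\mathcal O$, hence in $\widehat W$. After scaling $P$, we have $-P\in W$. A line through $-P$ in the affine hull of $\Omega$ meets the boundary of $W$ on both sides, and this boundary is contained in $Z$. Thus $-P$ is a convex combination of two matrices of index $p$. These are both positive semidefinite on a common subspace of codimension at most $2p$, which contradicts $\ind(-P)>2p$.
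\end{proof}

We close the section with two families of compact convex sets that satisfy \eqref{cover} and consist of matrices with large index. The first comes from the classical Hopf maps, which also serve as examples in \cite{al}. The second uses the nested subspace argument familiar from min-max formulas for eigenvalues.

\begin{example}
\label{hopf}
Let $a\in\{1,2,4,8\}$, and identify $\R^a$ with the real numbers, complex numbers, quaternions or octonions, so that $|uv|=|u||v|$. For $(\sigma,y)$ in the unit ball of $\R\times\R^a$, consider the quadratic form on $\R^a\times\R^a$ given by
$$q_{\sigma,y}(u,v)=\sigma(|u|^2-|v|^2)+2\langle y,uv\rangle-|u|^2-|v|^2.$$
These forms make up a compact convex set of dimension $a+1$. The vector $(|u|^2-|v|^2,2uv)$ has norm $|u|^2+|v|^2$, so $\max_{\sigma,y}q_{\sigma,y}(u,v)=0$ and \eqref{cover} holds. The form $q_{\sigma,y}$ is negative definite on $\R^a\times\{0\}$ if $\sigma<1$, and on $\{0\}\times\R^a$ if $\sigma=1$. Its index is therefore always at least $a$.
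\end{example}

\begin{example}
\label{flag}
Let $e\geq1$ be an integer and let $\mathbb H$ denote the quaternions. Consider the Hermitian matrices $S\in\mathbb H^{(e+1)\times(e+1)}$ with trace $e(e+1)/2$ and eigenvalues $\sigma_0,\dots,\sigma_e$ in $[0,e]$. They form a compact convex set of real dimension $4\binom{e+1}{2}+e=2e^2+3e$. To each $S$ associate the real quadratic form
$$q_S(x_1,\dots,x_e)=\sum_{j=1}^ex_j^*(S-jI)x_j,\qquad x_1,\dots,x_e\in\mathbb H^{e+1},$$
which depends affinely on $S$. Each pair $(i,j)$ contributes the eigenvalue $\sigma_i-j$ four times. Hence the index of $q_S$ is
$$4\sum_{i=0}^e(e-\lfloor\sigma_i\rfloor)\geq4\sum_{i=0}^e(e-\sigma_i)=2e^2+2e.$$
To check \eqref{cover}, fix $x_1,\dots,x_e$. Apply the Gram-Schmidt process in the order $x_e,\dots,x_1$, choosing any new orthonormal vector when a dependence occurs and at the last step. This gives an orthonormal basis $b_e,\dots,b_0$ of $\mathbb H^{e+1}$ with $x_j$ in the span of $b_j,\dots,b_e$. The matrix $S=\sum_{i=0}^ei\,b_ib_i^*$ belongs to our set and satisfies $x_j^*Sx_j\geq j|x_j|^2$ for all $j$. Thus $q_S(x_1,\dots,x_e)\geq0$.
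\end{example}

\section{A Second-order Optimality Condition for Arbitrary Rank}

We turn to the problem
\begin{equation}
\label{nlp}
\begin{array}{ll}\mbox{Minimize}&f(x),\\ \mbox{subject to}&h(x)=0,\quad g(x)\leq0,\end{array}
\end{equation}
with $f:\R^n\to\R$, $h:\R^n\to\R^{m_1}$ and $g:\R^n\to\R^{m_2}$ of class $C^2$. Its Lagrangian is $L(x,\lambda,\mu)=f(x)+\lambda^\T h(x)+\mu^\T g(x)$, and all derivatives are with respect to $x$. At a feasible point $x^*$, the active set, the multiplier set and the critical cone are
\begin{align*}
\mathcal A(x^*)&=\{i\mid g_i(x^*)=0\},\\
\Lambda(x^*)&=\{(\lambda,\mu)\in\R^{m_1}\times\R^{m_2}_+\mid\nabla L(x^*,\lambda,\mu)=0,\ \mu^\T g(x^*)=0\},\\
C(x^*)&=\left\{d\in\R^n\ \left|\ \begin{array}{l}\nabla f(x^*)^\T d=0;\ \nabla h_i(x^*)^\T d=0,\ i=1,\dots,m_1;\\ \nabla g_i(x^*)^\T d\leq0,\ i\in\mathcal A(x^*)\end{array}\right.\right\}.
\end{align*}

\begin{definition}
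The Mangasarian-Fromovitz constraint qualification holds at $x^*$ if the gradients $\nabla h_i(x^*)$ are linearly independent and some $d$ orthogonal to all of them satisfies $\nabla g_i(x^*)^\T d<0$ for every $i\in\mathcal A(x^*)$.
\end{definition}

We rely on the following classical facts.

\begin{theorem}[\cite{gauvin,bs}]
\label{classical}
If the Mangasarian-Fromovitz constraint qualification holds at a local minimizer $x^*$ of \eqref{nlp}, then $\Lambda(x^*)$ is a non-empty compact polyhedron and
$$\max_{(\lambda,\mu)\in\Lambda(x^*)}d^\T\nabla^2L(x^*,\lambda,\mu)d\geq0,\quad\forall d\in C(x^*).$$
\end{theorem}

Combining them with Theorem \ref{ext} gives our optimality condition.

\begin{theorem}
\label{main}
Assume that the Mangasarian-Fromovitz constraint qualification holds at a local minimizer $x^*$ of \eqref{nlp}, and denote the vertices of $\Lambda(x^*)$ by $(\lambda^i,\mu^i)$, $i=1,\dots,m$. Let $K\subseteq C(x^*)$ be a regular cone such that
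\begin{equation}
\label{hessians}
\{\nabla^2L(x^*,\lambda^i,\mu^i)|_K\}_{i=1}^m
\end{equation}
has rank at most $r$, where $r\geq2$. Then some $(\lambda,\mu)\in\Lambda(x^*)$ satisfies
$$\ind_K\big(\nabla^2L(x^*,\lambda,\mu)\big)\leq\beta(r)=\begin{cases}r-2,&\mbox{if }r\in\{2,3,4,6,10\},\\ r-3,&\mbox{otherwise.}\end{cases}$$
For $r\in\{3,4,6,10\}$, the bound improves to $r-3$ if $\dim K<2r-4$, or if the span of \eqref{hessians} contains a positive semidefinite matrix of rank larger than $2r-4$.
\end{theorem}

\begin{proof}
Put $A_i=\nabla^2L(x^*,\lambda^i,\mu^i)$. The Hessian is an affine function of $(\lambda,\mu)$, so the maximum in Theorem \ref{classical} is attained at a vertex. Hence $\max_id^\T A_id\geq0$ for all $d\in K$. Take $t\in\Lambda_m$ from Theorem \ref{ext}. The multiplier $(\lambda,\mu)=\sum_it_i(\lambda^i,\mu^i)\in\Lambda(x^*)$ has Hessian $\sum_it_iA_i$, which obeys the stated bounds.
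\end{proof}

For $r=2$ the Hessian is positive semidefinite on $K$, which is the main theorem of \cite{haeser}. For $r=3$ we reach the same conclusion whenever \eqref{hessians} has a positive semidefinite linear combination of rank at least three. This relaxes \cite[Theorem 7]{songxia}, where $\dim K\geq3$ and the combination must be positive definite. The relaxation is strict. For instance, the three forms
$$|y|^2+y_1\tau,\qquad|y|^2+y_2\tau,\qquad|y|^2-(y_1+y_2)\tau,\qquad(y,\tau)\in\R^3\times\R,$$
are linearly independent and add up to $3|y|^2$, but they have no definite combination, since all of them vanish at $(0,1)$.

More generally, for $r\geq3$, a positive definite combination gives the bound $r-3$ unless $(r,\dim K)$ is one of $(3,2)$, $(4,4)$, $(6,8)$ and $(10,16)$. Note also that one may always take $r=k+1$ when $\Lambda(x^*)$ has dimension $k\geq1$. So, with no assumption on the Hessians, some multiplier has index at most $k-2$ on $K$ unless $k\in\{1,2,3,5,9\}$.

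\section{Sharpness for a Quadratically-constrained Problem}

To test Theorem \ref{main} we use the class of problems considered in \cite{ani,haeser}:
\begin{equation}
\label{quad}
\begin{array}{ll}\mbox{Minimize}&z,\\ \mbox{subject to}&\frac12x^\T A_ix-z\leq0,\quad i=1,\dots,m.\end{array}
\end{equation}
If $\max_ix^\T A_ix\geq0$ for all $x\in\R^n$, the origin is a global minimizer. All constraint gradients there equal $(0,-1)$, so the Mangasarian-Fromovitz constraint qualification holds. The multiplier set is $\Lambda_m$, the critical cone is $K=\R^n\times\{0\}$, and the Hessian of the Lagrangian at $\mu\in\Lambda_m$, restricted to $K$, is $\sum_i\mu_iA_i$.

Call a pair $(k,p)$ of non-negative integers {\it attainable} if there is a non-empty compact convex set $\Omega$ of symmetric matrices that has dimension at most $k$, satisfies \eqref{cover}, and contains only matrices of index at least $p$. Taking $\Omega=\{0\}$ and using Examples \ref{hopf} and \ref{flag}, we see that the following pairs are attainable:
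\begin{equation}
\label{pairs}
(k,0),\ k\geq0;\qquad(a+1,a),\ a\in\{1,2,4,8\};\qquad(2e^2+3e,\,2e^2+2e),\ e\geq1.
\end{equation}

\begin{lemma}
\label{sum}
The sum of two attainable pairs is attainable. If $(k,p)$ is attainable, there is a set $\{A_1,\dots,A_m\}$ of rank at most $k+1$ such that $\max_ix^\T A_ix\geq0$ for all $x$ and $\ind(\sum_i\mu_iA_i)\geq p$ for all $\mu\in\Lambda_m$.
\end{lemma}

\begin{proof}
Given sets $\Omega$ and $\Omega'$ for two pairs, take all block diagonal matrices with one block in each. Dimensions and indices add, and \eqref{cover} holds because the two blocks can be chosen independently.

For the second assertion, note that the matrices of index at least $p$ form an open set containing the compact convex set $\Omega$. This open set therefore contains a polytope that contains $\Omega$ and lies in its affine hull. Let $A_1,\dots,A_m$ be the vertices of this polytope.
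\end{proof}

\begin{theorem}
\label{sharp}
For every $r\geq2$ there is a problem \eqref{quad} such that $\{A_1,\dots,A_m\}$ has rank at most $r$, the origin is a global minimizer, and, for every Lagrange multiplier, the index of the Hessian of the Lagrangian on the critical cone is at least
$$r-1-\sqrt{2r-2}.$$
If $r\leq13$ or $r\in\{15,19\}$, the problem can be chosen so that this index is always at least $\beta(r)$.
\end{theorem}

\begin{proof}
By Lemma \ref{sum}, it suffices to find attainable pairs $(r-1,p)$ with $p$ as large as stated.

For $r\in\{2,3,4,6,10\}$, the pair $(r-1,r-2)$ appears in \eqref{pairs}. Adding two pairs from Example \ref{hopf} shows that $(r-1,r-3)$ is attainable whenever $r-3=a+b$ with $a,b\in\{1,2,4,8\}$. This covers $r=5,7,8,9,11,12,13,15,19$ and proves the second assertion.

For the first one, we show by induction on $k\geq0$ that some attainable pair $(k,p)$ has $k-p\leq\sqrt{2k}$. For $k\leq4$, use $(0,0)$, $(1,0)$, $(2,1)$, $(3,2)$ and $(4,2)$. For $k\geq5$, let $e\geq1$ be the largest integer with $2e^2+3e\leq k$, and put $k'=k-2e^2-3e$. Maximality gives $k'\leq4e+4$, and therefore $8k'\leq(3e+6)^2$. Add $(2e^2+3e,2e^2+2e)$ to the pair that the inductive hypothesis provides for $k'$. The result is an attainable pair $(k,p)$ with $k-p\leq e+\sqrt{2k'}$, and
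$$(e+\sqrt{2k'})^2=e^2+e\sqrt{8k'}+2k'\leq4e^2+6e+2k'=2k.\qedhere$$
\end{proof}

In particular, the best possible bounds for small ranks are as follows:
\begin{center}
\begin{tabular}{c|cccccccccccc}
rank $r$&2&3&4&5&6&7&8&9&10&11&12&13\\ \hline
optimal bound&0&1&2&2&4&4&5&6&8&8&9&10
\end{tabular}
\end{center}
The threshold $2r-4$ in Theorems \ref{ext} and \ref{main} is also exact. For $r\in\{3,4,6,10\}$, the problem built from Example \ref{hopf} with $a=r-2$ has $\dim K=2r-4$, and the span of its matrices contains the identity, which is the matrix of $-q_{0,0}$. Yet no multiplier has index below $r-2$.

\section{Conclusions}

The rank $r$ of the set of Lagrangian Hessians controls the second-order information carried by one multiplier, whatever the value of $r$. On any regular cone of critical directions, some multiplier has non-negative curvature after at most $\beta(r)$ linear equations are imposed. The rank-two theorem of \cite{haeser} is the first of five cases in which the bound $r-2$ is optimal, and the other four correspond to the real numbers, the complex numbers, the quaternions and the octonions.

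For $r\in\{14,16,17,18\}$ and $r\geq20$, we have placed the optimal bound between $r-1-\sqrt{2r-2}$ and $r-3$, so its ratio to $r$ tends to one. We do not know whether its difference from $r$ stays bounded.

\end{document}
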